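\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\B}{\mathcal{B}}
\newcommand{\hB}{\hat{\mathcal{B}}}
\newcommand{\V}{\mathcal{V}_H}
\newcommand{\hV}{\hat{\mathcal{V}}_H}
\newcommand{\E}{\mathrm{E}}
\newcommand{\df}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Sharp Threshold for Normal Inference on the Hellinger Dependence Between Continuous and Multinomial Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hellinger measure $\V$ of dependence between a continuous and a multinomial variable is studied when the dependence may weaken as the sample size $n$ grows. A bandwidth-free rank estimator is constructed. Suppose the ratio of the conditional densities has at most $K\le\log n$ monotone pieces and is bounded away from zero and infinity. The estimator is then asymptotically normal with the efficient variance whenever $\sqrt n\,\V/(K\log n)\to\infty$, without knowledge of $K$. For two categories and $K\ge2$, no estimator has this limit uniformly down to any weaker level. The normal limit extends to unbounded ratios. At a fixed dependent distribution it holds for every piecewise monotone ratio with common support, with no smoothness or tail condition, and for a broad class of smooth densities. Confidence intervals that remain valid through independence are also obtained.
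\end{abstract}

\section{Introduction}

A confidence interval for a measure of dependence matters most when the dependence is weak. This is also where normal approximations are least reliable. A measure that is minimized at independence has a vanishing first-order term there, so errors that are ordinarily negligible can take over. The question addressed here is how weak the dependence may be before the usual approximation is lost.

Let $X$ be multinomial and $Y$ continuous. \citet{YJ} measure their dependence through the Hellinger distances between the conditional densities $f_j$ of $Y$ given $X=j$. For binary $X$, with $p_j=\Pr(X=j)$, their measure is
\[
\V=(1-\B)^{1/2},\qquad \B=\int\sqrt{f_0f_1}.
\]
Their main result, Theorem 2.1, concerns a fixed dependent distribution whose densities have bounded second derivatives with bounded integrals. It states that a data-splitting kernel estimator of $\B$ is asymptotically normal with variance $2\sigma^2/n$, where
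\[
\sigma^2=\frac{1-\B^2}{4p_0p_1}.
\]
Their $M$-fold version has the efficient variance $\sigma^2/n$. Independence is treated by a separate theorem, and the range in between is left open. In their weak-dependence simulation with $n=500$, the nominal 95\% data-splitting interval has coverage 80.3\%.

Estimators of Hellinger-type functionals of smooth densities bounded away from zero were developed by \citet{KKPW}, \citet{MH} and \citet{Kan}. The closest uniform result is that of \citet{BS}. They allow the densities to approach zero, but their central limit theorem requires the asymptotic variance to stay bounded away from zero, which rules out vanishing dependence. More recently, \citet{HM} estimate the Kullback--Leibler divergence assuming smoothness of the density ratio only. \citet{SF} estimate $f$-divergences from ranks. Their normal limit for the divergence assumes a known reference distribution and a generator with bounded second derivative, and so excludes the Hellinger distance.

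For other dependence measures, \citet{DH} construct estimators that are efficient at a fixed distribution, and \citet{KMJ} give limit theorems for a mixed-type coefficient under independence and under dependence. Intervals for parameters with a degenerate null have been obtained by test inversion \citep{Hud} and by inflating the standard error \citep{VW}. We know of no earlier result that locates the level of dependence at which the efficient normal limit for $\B$ becomes unattainable.

We locate this level for density ratios with $K$ monotone pieces, $2\le K\le\log n$, that are bounded away from zero and infinity. The limit can hold uniformly over $\V\ge\nu_n$ if and only if
\[
\frac{\sqrt n\,\nu_n}{K\log n}\to\infty,
\]
and one estimator attains it for all such $K$. The underlying expansion also covers unbounded ratios. At a fixed distribution, the same estimator is efficient under a moment condition that permits discontinuities and arbitrarily heavy tails. We also show that bounded second derivatives alone do not permit $\sqrt n$-consistent estimation on the real line, so the theorem of \citet{YJ} needs an additional hypothesis there.

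Section~\ref{sec:binary} presents the estimator and its theory for binary $X$, followed by examples. Section~\ref{sec:multi} treats several categories, and Section~\ref{sec:final} discusses what remains open. The proofs are in the Appendix.

\section{Binary and Continuous Variables}\label{sec:binary}

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$, with $X\in\{0,1\}$. The distribution may depend on $n$, but $p_0,p_1\ge p_*$ for a fixed $p_*>0$. Write $f=p_0f_0+p_1f_1$, let $F$ be its distribution function, and put $U=F(Y)$. Define
\[
\eta_j(u)=\Pr(X=j\mid U=u),\qquad 0<u<1,
\]
so that $\eta_j(U)=p_jf_j(Y)/f(Y)$ almost surely. With $\phi(x)=\sqrt{x(1-x)}$,
\[
\B=\E\,\phi(\eta_1(U))/\phi(p_1).
\]

\subsection{Estimation}

The estimator separates the quadratic part of $\phi$ from the rest. Let $w(t)=\phi'''(t)/2=3(1-2t)/\{16\phi(t)^5\}$. For $x_1\in[0,1]$ and $c_1\in(0,1)$, with $x_0=1-x_1$ and $c_0=1-c_1$, Taylor's formula with integral remainder reads
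\begin{equation}\label{eq:taylor}
\phi(c_1)+\phi'(c_1)(x_1-c_1)-\phi(x_1)
=\frac{(x_1-c_1)^2}{8\phi(c_1)^3}+\sum_{j=0}^1\int_0^{c_j}w(t)(t-x_j)_+^2\df t.
\end{equation}
At $c_1=p_1$ and $x_1=\eta_1(U)$, the left side has mean $\phi(p_1)\V^2$. It is therefore enough to estimate the quadratic term $\E(\eta_1(U)-p_1)^2$ and the one-sided terms $\E(t-\eta_j(U))_+^2$.

Sort the sample by $Y$ and let $z^j\in\{0,1\}^n$ record which sorted observations have $X=j$. Let $n_j$ be their number and $\hat p_j=n_j/n$. To \emph{split} an interval of $k\ge2$ integers is to divide it into its first $\lceil k/2\rceil$ and last $\lfloor k/2\rfloor$ elements. Intervals and partitions obtained from $\{1,\dots,m\}$ by repeated splitting are called \emph{blocks} and \emph{dyadic partitions}. For a dyadic partition $\Pi$, let $|\Pi|$ be its number of blocks, and let $\Pi z$ replace each entry of $z$ by its block average. For intervals $b\subseteq I$, let $d(b,I)$ be the smaller of the numbers of elements of $I$ to the left and to the right of $b$. Norms of vectors are Euclidean, and a bar denotes the average of the entries.

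On the scale of sums, the one-sided terms are estimated by
\[
\hat Q_j(t)=\Big[\max_{\Pi}\big\{\|(t-\Pi z^j)_+\|^2-32\,t\,|\Pi|\big\}\Big]_+,
\]
where $\Pi$ ranges over the dyadic partitions of $\{1,\dots,n\}$.

The quadratic term must be estimated more accurately. Let $m=\lfloor n/3\rfloor$ and form the interlaced vectors $z^{(a)}=(z^1_{3i-a})_{i=1}^m$ for $a=0,1,2$. For each $a$, build a partition of $\{1,\dots,m\}$ in two steps.
\begin{enumerate}
\item[(i)] Let $\hat\Pi_a$ minimize $\|z^{(a)}-\Pi z^{(a)}\|^2+9|\Pi|$ over dyadic partitions, with ties broken by a fixed rule. List its blocks in order as $I_1,\dots,I_N$. Let $s_k$ be the smallest size among $I_k$ and its neighbors in this list, and set $G=2+\|\hat\Pi_az^{(a)}-\bar z^{(a)}\|^2$.
\item[(ii)] Starting from each $I_k$, keep splitting every current block $b$ for which
\[
|b|>\max\{1,\ s_k/G,\ d(b,I_k)/G^{1/4}\}.
\]
Call the resulting partition $\tilde\Pi_a$.
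\end{enumerate}
With superscripts read modulo 3, set
\[
\hat Q=\sum_{a=0}^2\langle\tilde\Pi_az^{(a+1)},z^{(a+2)}\rangle-n\hat p_1^2.
\]
The estimators are $\hV=(1-\hB)_+^{1/2}$ and
\begin{equation}\label{eq:est}
\hB=1-\frac1{n\phi(\hat p_1)}\left\{\frac{\hat Q}{8\phi(\hat p_1)^3}+\sum_{j=0}^1\int_0^{\hat p_j}w(t)\hat Q_j(t)\df t\right\},
\end{equation}
with $\hB=1$ if a category is unobserved. The integrals converge because $\hat Q_j(t)\le nt^2$.

Several ingredients are borrowed. Step (i) is dyadic CART \citep{Don}, and $\hat Q_j(t)$ is a one-sided analogue of the penalized estimator of \citet{LM}. Geometrically graded bins for monotone functions go back to \citet{Bir}. The use of separate subsamples to allow undersmoothing follows \citet{NR}.

\subsection{Large Sample Properties}

Two conditions are used, each required of some version of $\eta_1=1-\eta_0$. Both are unaffected by increasing transformations of $Y$.

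\begin{assumption}\label{as:slope}
There are $\kappa>1/2$ and measurable functions $D_{j,t}\ge0$, for $j=0,1$ and $0<t\le1$, such that $\sup_{j,t}\E D_{j,t}(U)^\kappa<\infty$ and
\[
\big|\min\{\eta_j(v)/t,1\}-\min\{\eta_j(u)/t,1\}\big|\le D_{j,t}(u)\,|v-u|\qquad\text{for all }u,v\in(0,1).
\]
\end{assumption}

\begin{assumption}\label{as:mono}
The interval $(0,1)$ can be partitioned into at most $K$ intervals on each of which $\eta_1$ is monotone.
\end{assumption}

Assumption~\ref{as:mono} says that $f_1/f_0$ is piecewise monotone, and it implies Assumption~\ref{as:slope}; see Section~\ref{sec:ex}. The probability of an extreme density ratio is measured by
\[
\ell(\tau)=\Pr\big(\min\{\eta_0(U),\eta_1(U)\}<\tau\big).
\]
The benchmark for $\hB$ is the oracle that uses the true densities,
\[
\B^*=\sum_{j=0}^1\frac1{2n_j}\sum_{i:X_i=j}\sqrt{\frac{f_{1-j}(Y_i)}{f_j(Y_i)}}.
\]

\subsubsection{Asymptotic Distribution under Fixed Dependence}

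\begin{theorem}\label{th:fixed}
Fix a distribution satisfying Assumption~\ref{as:slope} for which $\V>0$ and the sets $\{f_0>0\}$ and $\{f_1>0\}$ agree up to a null set. Then $\hB-\B^*=o_p(n^{-1/2})$ and
\[
\sqrt n(\hB-\B)\to_d\mathrm N(0,\sigma^2).
\]
\end{theorem}

Common support is needed for this variance formula even for the oracle, whose asymptotic variance is $\sum_j\{\int_{f_j>0}f_{1-j}-\B^2\}/(4p_j)$. The next result shows that Assumption~\ref{as:slope} cannot be replaced by bounds on second derivatives.

\begin{proposition}\label{pr:imp}
There is $c>0$ with the following property. For every sequence of estimators $\tilde\B_n$ there is a dependent distribution, with $p_0=p_1=1/2$, such that $f_0$ and $f_1$ are positive and infinitely differentiable on $\mathbb R$, $f_0''$ and $f_1''$ are bounded and integrable, $1/3\le f_1/f_0\le3$, and
\[
\limsup_{n\to\infty}\Pr\big(|\tilde\B_n-\B|\ge cn^{-3/8}\big)\ge1/2.
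\]
\end{proposition}

\subsubsection{Asymptotic Distribution under Vanishing Dependence}

Put $\lambda=\sqrt n\,\V$. Since $\sigma$ is of order $\V$, the standard error $\sigma/\sqrt n$ is of order $\lambda/n$, and the remainder must be small on that scale. Let $\hat\sigma^2=(1-\hB^2)_+/(4\hat p_0\hat p_1)$.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:mono}, let $0<\tau\le p_*/2$ and $\rho=K\{K+\log(2+n\tau)\}/\sqrt\tau$. Uniformly in the distribution, $K$ and $\tau$,
\begin{equation}\label{eq:exp}
n(\hB-\B^*)=O_p\big(n\sqrt\tau\,\ell(\tau)+\rho+\rho^{1/3}\lambda^{2/3}\big).
\end{equation}
Consider any sequence of distributions for which $\tau=\tau_n$ can be chosen with
\begin{equation}\label{eq:cond}
\rho+n\sqrt\tau\,\ell(\tau)=o(\sqrt n\,\V).
\end{equation}
Then $\hat\sigma/\sigma\to_p1$,
\[
\frac{\sqrt n(\hB-\B)}{\sigma}\to_d\mathrm N(0,1)
\qquad\text{and}\qquad
\left(\frac{16np_0p_1}{1+\B}\right)^{1/2}(\hV-\V)\to_d\mathrm N(0,1).
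\]
\end{theorem}

Neither $K$ nor $\tau$ enters the estimator. Fix $\tau_0\in(0,1/5]$, and let $\mathcal P_K$ consist of the distributions that satisfy Assumption~\ref{as:mono} and $\tau_0\le\eta_1\le1-\tau_0$. On this class the condition of Theorem~\ref{th:main} is the best possible. Below, $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{th:sharp}
Let $2\le K=K_n\le\log n$ and $0<\nu_n\to0$. If $\sqrt n\,\nu_n/(K\log n)\to\infty$, then $\tilde\B_n=\hB$ satisfies
\begin{equation}\label{eq:unif}
\sup_{P\in\mathcal P_K:\ \V\ge\nu_n}\ \sup_x\left|{\Pr}_P\left(\frac{\sqrt n(\tilde\B_n-\B)}\sigma\le x\right)-\Phi(x)\right|\to0.
\end{equation}
Otherwise \eqref{eq:unif} fails for every sequence of estimators $\tilde\B_n$, including those that use $K$, $\tau_0$ and $\nu_n$.
\end{theorem}

For comparison, the null limit in Theorem 2.2 of \citet{YJ} has a centering term of order $n^{-4/5}$ at the usual bandwidth. An error of that size is small relative to $\sigma/\sqrt n$ only when $n^{3/10}\V\to\infty$.

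\subsubsection{Inference at and near Independence}

Below the threshold the error is still small, and a slight widening of the normal interval restores coverage. With $z_{1-\alpha/2}=\Phi^{-1}(1-\alpha/2)$, consider
\begin{equation}\label{eq:ci}
\hB\pm\max\{z_{1-\alpha/2}\,\hat\sigma/\sqrt n,\ a_n/n\}.
\end{equation}

\begin{theorem}\label{th:null}
Let $1\le K\le\log n$.
\begin{enumerate}
\item[(a)] Under independence, $\hB-1=O_p(1/n)$.
\item[(b)] Uniformly over all distributions satisfying Assumption~\ref{as:mono}, $\hV-\V=O_p(\sqrt{K\log n/n})$. If $K\ge2$, no estimator has error $o_p(\sqrt{K\log n/n})$ uniformly over $\mathcal P_K$.
\item[(c)] If $a_n/(K\log n)\to\infty$, then \eqref{eq:ci} covers $\B$ with probability at least $1-\alpha-o(1)$, uniformly over $\mathcal P_K$.
\end{enumerate}
\end{theorem}

Part (b) needs no condition on the supports or on $\ell$. In part (c), $a_n=\log^2n$ serves for every fixed $K$. An interval for $\V$ follows by applying $x\mapsto(1-x)_+^{1/2}$.

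\subsection{Illustrative Examples}\label{sec:ex}

The following claims are verified in Section~\ref{sec:exproof}.
\begin{enumerate}
\item Suppose $\log(\eta_1/\eta_0)$ is the sum of a piecewise monotone function, possibly infinite, and a function of bounded variation. Then Assumption~\ref{as:slope} holds. This covers any two normal densities, any two Student densities, and any two continuously differentiable positive densities on a compact interval. The tails of $Y$ are unrestricted.
\item Suppose $f_0$ and $f_1$ are positive on $\mathbb R$ with bounded second derivatives. Then Assumption~\ref{as:slope} holds if $\int f^{1-\kappa}\min(f_0,f_1)^{-\kappa/2}<\infty$ for some $\kappa>1/2$.
\item Let $p_1$ be fixed, and let $f_0$ and $f_1$ be the $\mathrm N(1,1)$ and $\mathrm N(1,s_n^2)$ densities, as in the simulations of \citet{YJ}. The ratio is unbounded above or below. If $s_n\to1$ and $\sqrt n\,|s_n-1|/\log n\to\infty$, then \eqref{eq:cond} holds.
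\end{enumerate}

\section{Multinomial and Continuous Variables}\label{sec:multi}

Now let $X\in\{1,\dots,J\}$, with $J$ fixed and every $p_j\ge p_*$. Put $\B_{lj}=\int\sqrt{f_lf_j}$ and $\B_\Sigma=\sum_{l<j}\B_{lj}$. The measure of \citet{YJ} is given by $\V^2=1-2\B_\Sigma/\{J(J-1)\}$. Compute $\hB_{lj}$ from \eqref{eq:est} using the observations with $X\in\{l,j\}$, and let $\hB_\Sigma=\sum_{l<j}\hB_{lj}$. Define
\[
\sigma_J^2=\sum_{j=1}^J\frac{J+2\B_\Sigma-\big(\sum_{l=1}^J\B_{lj}\big)^2}{4p_j},
\]
and let $\hat\sigma_J^2$ be its plug-in estimate, with $\hB_{jj}=1$. The variance $\sigma_J^2$ is half of that in Theorem 3.1 of \citet{YJ}, and $\sigma_2=\sigma$.

\begin{theorem}\label{th:multi}
Suppose that, for every $l<j$, the distribution of $(X,Y)$ given $X\in\{l,j\}$ satisfies Assumption~\ref{as:mono}. Let $\ell(\tau)$ be the largest of its values over these pairs. If \eqref{eq:cond} holds, then $\hat\sigma_J^2/\sigma_J^2\to_p1$ and
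\[
\sqrt n(\hB_\Sigma-\B_\Sigma)/\sigma_J\to_d\mathrm N(0,1).
\]
The same conclusions hold at a fixed dependent distribution with common support if every pair satisfies Assumption~\ref{as:slope}.
\end{theorem}

Only the overall dependence appears in \eqref{eq:cond}. Individual pairs of categories may have identical densities.

\section{Final Remarks}\label{sec:final}

For piecewise monotone density ratios, the efficient normal approximation holds to within a factor $K\log n$ of the parametric scale $n^{-1/2}$. That factor cannot be removed. The obstruction is a set of narrow bumps at unknown locations, which can change $\B$ by order $K\log n/n$ without being detected.

The lower bound needs $K\ge2$, and the exact threshold for a monotone ratio is not determined here. Nor is it determined when $K$ grows faster than $\log n$, and the term involving $\ell$ in \eqref{eq:cond} is only shown to be sufficient. The penalty constants 9 and 32 come from the proofs and are probably conservative. No numerical study has been carried out.

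\appendix
\section{Appendix}

Throughout, $L=\log n$. The constants $c,C$ depend only on $p_*$ and $J$, and on the constants in Assumption~\ref{as:slope} when it is used. Given the $Y_i$, the entries of $z^j$ are independent Bernoulli variables with means $\mu^j_i=\eta_j(U_{(i)})$. Write $\mu^{(a)}$ for the conditional mean of $z^{(a)}$. Since $\phi''\le-2$,
\begin{equation}\label{eq:var}
\E(\eta_1(U)-p_1)^2\le\phi(p_1)-\E\phi(\eta_1(U))\le\V^2.
\end{equation}

\subsection{Approximation by Dyadic Partitions}

A block of $\{1,\dots,m\}$ reached after $r$ splits has \emph{depth} $r$ and \emph{scale} $s=m2^{-r}$. Its size lies in $[s/2,2s]$, and blocks of the same scale are disjoint. By the Catalan bound, at most $4^k$ dyadic partitions have $k$ blocks.

For a vector $\theta$, let $\osc_I\theta=\max_I\theta-\min_I\theta$. Call a block \emph{rough} if $|I|(\osc_I\theta)^2>1$, and let $\Gamma(\theta)$ be one plus the number of rough blocks. Splitting rough blocks from the top down gives a dyadic partition with
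\begin{equation}\label{eq:part}
|\Pi|\le\Gamma(\theta),\qquad |I|(\osc_I\theta)^2\le1\quad\text{for all }I\in\Pi.
\end{equation}
This is the adaptive scheme of \citet{BSo}.

\begin{lemma}\label{le:mono}
Let $\theta$ be monotone on an interval $A$. For disjoint intervals $b\subseteq A$ and any real $x$,
\[
\sum_bd(b,A)(\osc_b\theta)^2\le2\sum_{i\in A}(\theta_i-x)^2.
\]
\end{lemma}

\begin{proof}
Take $A=\{1,\dots,k\}$ and $\theta$ nonincreasing, and let $g=(\theta-x)_+$. For $b=\{r,\dots,r'\}$,
\[
d(b,A)(g_r-g_{r'})^2\le r(g_r^2-g_{r'}^2)\le\sum_{i=r}^{r'-1}i(g_i^2-g_{i+1}^2).
\]
The sum over $b$ is at most $\sum_{i<k}i(g_i^2-g_{i+1}^2)\le\|g\|^2$. Treat $g'=(x-\theta)_+$ in the same way from the right, and use $(\osc_b\theta)^2\le2(\osc_bg)^2+2(\osc_bg')^2$.
\end{proof}

\begin{lemma}\label{le:count}
Let $\theta\in\mathbb R^m$, $m\le n$, have at most $K$ monotone pieces.
\begin{enumerate}
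\item[(a)] If $\theta\in[0,a]^m$ has $M$ nonzero entries, then $\Gamma(\theta)\le C\{K\log(2+ma^2)+(K^2Ma^2)^{1/3}\}$.
\item[(b)] $\Gamma(\theta)\le C\{KL+(KL)^{2/3}\|\theta-\bar\theta\|^{2/3}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Summing two geometric series over the scales gives
\begin{equation}\label{eq:geo}
\sum_s\min(x/s,\,y\sqrt s)\le C(xy^2)^{1/3}.
\end{equation}

(a) A rough block has $2s>a^{-2}$, which leaves at most $C\log(2+ma^2)$ scales. It meets the support of $\theta$, a union of at most $K$ intervals, so there are at most $2K+2M/s$ rough blocks of scale $s$. Each has oscillation above $(2s)^{-1/2}$, and $\theta$ has total variation at most $2Ka$. Hence there are also at most $2Ka\sqrt{2s}$ of them. Apply \eqref{eq:geo}.

(b) Call $I$ \emph{interior} if it lies in a monotone piece $A$ with $d(I,A)\ge|I|$. Each scale has at most $CK$ other blocks, for a total of $CKL$. Sub-blocks of interior blocks are interior. The maximal interior blocks $W$ are therefore disjoint children of non-interior blocks, and there are at most $CKL$ of them. Lemma~\ref{le:mono} gives $\sum_W|W|(\osc_W\theta)^2\le2\|\theta-\bar\theta\|^2$.

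A block $W$ contains at most $\min(2|W|/s,\sqrt{2s}\,\osc_W\theta)$ rough blocks of scale $s$. By \eqref{eq:geo} it contains at most $C\{|W|(\osc_W\theta)^2\}^{1/3}$ in all. Sum over $W$ using H\"older's inequality.
\end{proof}

Define
\[
\gamma_j(t)=\E\,\Gamma\big((t-\mu^j)_+/\sqrt t\big),\qquad
\gamma=\E\,\Gamma(\mu^1)+\sum_{a=0}^2\E\,\Gamma(\mu^{(a)}).
\]

\begin{lemma}\label{le:slope}
Under Assumption~\ref{as:slope}, fix $\beta$ with $1/2<\beta<\min(\kappa,2/3)$. Then $\gamma_j(t)\le1+C(nt)^{1-\beta}$ and $\gamma\le Cn^{1-\beta}$.
\end{lemma}

\begin{proof}
For a block $I$, let $S_I$ be the range of $(U_{(i)})_{i\in I}$ and let $D_I=\min_{i\in I}D_{j,t}(U_{(i)})$. The oscillation of $(t-\mu^j)_+/\sqrt t$ on $I$ is at most $\sqrt t\min(1,2S_ID_I)$. A rough block of scale $s$ thus has $2st>1$ and $\sqrt{8st}\,S_ID_I>1$.

There are at most $2n/s$ blocks of scale $s$. Each $S_I$ is a sum of at most $Cs$ uniform spacings, so the beta moment formula gives $\E S_I^q\le C(s/n)^q$ for $q=\beta\kappa/(\kappa-\beta)$. Also $\sum_ID_I^\kappa\le(2/s)\sum_{i=1}^nD_{j,t}(U_i)^\kappa$, which has mean at most $Cn/s$. By H\"older's inequality, the expected number of rough blocks of scale $s$ is at most
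\[
(8st)^{\beta/2}\sum_I\E(S_ID_I)^\beta\le C(st)^{\beta/2}(n/s)^{1-\beta}.
\]
The exponent of $s$ is $3\beta/2-1<0$, so the sum over $s>1/(2t)$ is at most $C(nt)^{1-\beta}$. Taking $t=1$ bounds $\E\Gamma(\mu^1)$. The argument is unchanged for $\mu^{(a)}$, whose blocks span at most $6s$ spacings.
\end{proof}

\subsection{The One-Sided Terms}

Let $M_j(t)=\#\{i:\mu_i^j<t\}$. With $\theta=(t-\mu^j)_+$, define
\[
Q_j^*(t)=\|\theta\|^2-2\langle\theta,z^j-\mu^j\rangle.
\]
Write $\E_Y$ for expectation given the $Y_i$.

\begin{lemma}\label{le:one}
For every distribution and all $t,\tau\in(0,1)$,
\begin{align}
\E_Y|\hat Q_j(t)-Q_j^*(t)|&\le Ct\,\Gamma\big((t-\mu^j)_+/\sqrt t\big),\label{eq:one}\\
\E_Y\int_0^\tau t^{-5/2}|\hat Q_j(t)-Q_j^*(t)|\df t&\le C\{\sqrt\tau M_j(\tau)+\tau^{-1/2}\}.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
Write $z=z^j$, $\mu=\mu^j$ and $\Psi(a)=\sum_i\{2a_i(t-z_i)-a_i^2\}$. Then $Q_j^*(t)=\Psi(\theta)$. Moreover, $\|(t-\Pi z)_+\|^2$ is the maximum of $\Psi(a)$ over the $a\in[0,t]^n$ that are constant on the blocks of $\Pi$.

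\emph{Downward error.} Take $\Pi$ from \eqref{eq:part} for $\theta/\sqrt t$, and let $a$ equal the minimum of $\theta$ on each block. Then $\|a-\theta\|^2\le t\,\Gamma(\theta/\sqrt t)$, and $a_i=\theta_i=0$ whenever $\mu_i\ge t$. Consequently
\[
\Psi(a)-\Psi(\theta)=-\|a-\theta\|^2-2\langle a-\theta,z-\mu\rangle,
\]
and the inner product has variance at most $t\|a-\theta\|^2$. Hence $\E_Y(Q_j^*(t)-\hat Q_j(t))_+\le35\,t\,\Gamma(\theta/\sqrt t)$.

\emph{Upward error.} By independent thinning, construct Bernoulli variables $z_i'\le z_i$ with means $\min(\mu_i,t)=t-\theta_i$, such that $z_i'=z_i$ when $\mu_i\le t$. Replacing $z$ by $z'$ leaves $\Psi(\theta)$ unchanged and does not decrease $\Psi(a)$ for $a\ge0$. With $\eps=z'-(t-\theta)$, this gives
\[
\Psi(a)-\Psi(\theta)\le-\|a-\theta\|^2-2\langle a-\theta,\eps\rangle.
\]
If $a\in[0,t]^n$ is constant on the blocks of $\Pi$, the right side is at most $\sum_{b\in\Pi}(R_b+H_b)$, where
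\[
R_b=\sum_{i\in b}\{2(\theta_i-\bar\theta_b)\eps_i-(\theta_i-\bar\theta_b)^2\},\qquad
H_b=\max_{0\le x\le t}\Big\{2x\Big|\sum_{i\in b}\eps_i\Big|-|b|x^2\Big\}.
\]
Since $|\eps_i|\le1$ and $\eps_i$ has variance at most $t$, we have $\E_Ye^{x\eps_i}\le e^{tx^2}$ for $|x|\le1$. Therefore $\E_Ye^{R_b/(8t)}\le1$. By Bernstein's inequality, $|\sum_{i\in b}\eps_i|\le\sqrt{2|b|ty}+y$ with probability at least $1-2e^{-y}$, and on this event $H_b\le4ty$. Thus $\E_Ye^{H_b/(8t)}\le3$, and the Cauchy--Schwarz inequality gives $\E_Ye^{(R_b+H_b)/(16t)}\le\sqrt3$.

The positive part in the definition of $\hat Q_j(t)$ corresponds to $a=0$ with no penalty. For that term, $\E_Ye^{-\Psi(\theta)/(16t)}\le1$ by the same calculation as for $R_b$. Independence across blocks now yields
\[
\E_Y\exp\frac{\hat Q_j(t)-Q_j^*(t)}{16t}\le1+\sum_{k\ge1}(4\sqrt3\,e^{-2})^k<\infty.
\]
So $\E_Y(\hat Q_j(t)-Q_j^*(t))_+\le Ct$, which completes the proof of \eqref{eq:one}.

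\emph{Small $t$.} The last bound gives $\E_Y\hat Q_j(\tau)\le\tau^2M_j(\tau)+C\tau$. By its definition, $\hat Q_j(t)/t^2$ is nondecreasing in $t$, so $\int_0^\tau t^{-5/2}\hat Q_j(t)\df t\le2\tau^{-3/2}\hat Q_j(\tau)$. Finally, $\E_Y|z_i-\mu_i|\le2\mu_i$ implies $\E_Y|Q_j^*(t)|\le5t^2M_j(t)$. These bounds give \eqref{eq:low}.
\end{proof}

\subsection{The Quadratic Term}

Define $Q^*=\|\mu^1\|^2+2\langle\mu^1,z^1-\mu^1\rangle-n\hat p_1^2$.

\begin{lemma}\label{le:quad}
\begin{enumerate}
\item[(a)] For every distribution, $\hat Q-Q^*=O_p\{\gamma+\gamma^{1/2}(\gamma+\lambda^2)^{1/6}\}$.
\item[(b)] Under Assumption~\ref{as:mono}, $\hat Q-Q^*=O_p\{KL+(KL)^{1/3}\lambda^{2/3}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $a$ and drop it from the notation. Write the three vectors $z^{(a)},z^{(a+1)},z^{(a+2)}$ as $z=\theta+\eps$, $z'=\theta'+\eps'$ and $z''=\theta''+\eps''$, where $\theta,\theta',\theta''$ are their conditional means. Put
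\[
T=\|\theta-\bar\theta\|^2,\qquad R=\|\theta-\hat\Pi z\|^2+N,\qquad\Delta=\sum_{i<n}(\mu^1_{i+1}-\mu^1_i)^2.
\]
By \eqref{eq:var}, $\E T\le\lambda^2$. By \eqref{eq:part}, $\Delta\le2\Gamma(\mu^1)$. Under Assumption~\ref{as:mono}, also $\Delta\le2K$.

\emph{Step 1: decomposition.} Apart from at most two leftover terms, each bounded by one, $\hat Q-Q^*$ is the sum over $a$ of
\begin{align*}
\mathcal E&=\langle\tilde\Pi z',z''\rangle-\tfrac12(\|\theta'\|^2+\|\theta''\|^2)-\langle\theta',\eps'\rangle-\langle\theta'',\eps''\rangle\\
&=-\tfrac12\{\|\theta'-\tilde\Pi\theta'\|^2+\|\theta''-\tilde\Pi\theta''\|^2+\|\tilde\Pi(\theta'-\theta'')\|^2\}\\
&\quad+\langle\tilde\Pi\theta''-\theta',\eps'\rangle+\langle\tilde\Pi\theta'-\theta'',\eps''\rangle+\langle\tilde\Pi\eps',\eps''\rangle.
\end{align*}
Interlacing gives $\|\theta'-\theta\|^2\le2\Delta$ and $\|\theta''-\theta\|^2\le2\Delta$. Given the $Y_i$ and $z$, the projection $\tilde\Pi$ is fixed, the three inner products in the last line are centered, and the final one has variance at most $|\tilde\Pi|$. Using $\sqrt x\le1+x$ for the other two,
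\begin{equation}\label{eq:dec}
\E_Y\big(|\mathcal E|\,\big|\,z\big)\le C\{\|\theta-\tilde\Pi\theta\|^2+\Delta+|\tilde\Pi|^{1/2}\}.
\end{equation}

\emph{Step 2: the first partition.} Let $\Xi=\max_\Pi(\|\Pi\eps\|^2-2|\Pi|)_+$. For $W=|b|^{-1/2}\sum_{i\in b}\eps_i$ and an independent standard normal $g$, Hoeffding's lemma gives $\E_Ye^{W^2}=\E_Ye^{\sqrt2gW}\le\E e^{g^2/4}=\sqrt2$. Since $4\sqrt2\,e^{-2}<1$, summing over partitions shows that $\E e^\Xi\le C$.

Let $\Pi$ satisfy \eqref{eq:part}, and let $\Pi'$ be its common refinement with $\hat\Pi$. This is a dyadic partition with at most $|\Pi|+N$ blocks. The minimizing property of $\hat\Pi$ gives
\[
\|\theta-\hat\Pi z\|^2+9N\le\|\theta-\Pi\theta\|^2+9|\Pi|+2\langle\Pi'\eps,\hat\Pi z-\Pi\theta\rangle.
\]
The last term is at most $4\|\Pi'\eps\|^2+\frac12\|\theta-\hat\Pi z\|^2+\frac12\|\theta-\Pi\theta\|^2$, and $\|\Pi'\eps\|^2\le2|\Pi|+2N+\Xi$. Hence
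\begin{equation}\label{eq:cart}
R\le37\,\Gamma(\theta)+8\,\Xi.
\end{equation}
The numbers $\sqrt{G-2}$ and $\sqrt T$ are the distances of $\hat\Pi z$ and $\theta$ from the constant vectors, so
\begin{equation}\label{eq:GT}
G\le2+2T+2R,\qquad T\le2G+2R.
\end{equation}

\emph{Step 3: size of the refinement.} A block $b\subseteq I_k$ is split only if $d(b,I_k)<G^{1/4}|b|$ and $|b|>s_k/G$. The first condition allows $CG^{1/4}$ blocks per scale, and the second allows $C\log(G|I_k|/s_k)$ scales. If $r_k$ is the depth of $I_k$, then
\[
\sum_k\log_2\frac{|I_k|}{s_k}\le\sum_{k<N}\left|\log_2\frac{|I_{k+1}|}{|I_k|}\right|\le2N+\sum_{k<N}|r_{k+1}-r_k|\le6N.
\]
The last inequality holds because the paths between consecutive leaves use each of the $2N-2$ edges of the splitting tree at most twice. Thus
\begin{equation}\label{eq:size}
|\tilde\Pi|\le CNG^{1/4}\log G\le CRG^{1/3}.
\end{equation}
Since $\tilde\Pi$ refines $\hat\Pi$, we have $\|\theta-\tilde\Pi\theta\|^2\le R$. Part (a) follows from \eqref{eq:dec}--\eqref{eq:size} and Markov's inequality.

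\emph{Step 4: bias of the refinement.} Now impose Assumption~\ref{as:mono}. Put $\Lambda=K(L+\Xi)$ and $v_k=\sum_{i\in I_k}(\theta_i-\bar\theta_{I_k})^2$, so that $\sum_kv_k\le R$. Call $I_k$ \emph{regular} if $1<k<N$ and $I_{k-1}\cup I_k\cup I_{k+1}$ lies in one monotone piece of $\theta$. At most $3K$ of the $I_k$ are irregular. If $I_k$ meets $K_k$ pieces, the sum of $K_k$ over the irregular blocks is at most $4K$.

The one-block partition of $I_k$ minimizes the criterion of step (i) restricted to $I_k$, since otherwise $\hat\Pi$ could be improved. Any dyadic partition of $I_k$ extends to $\{1,\dots,m\}$ by adding $r_k$ blocks, so the analogue of $\Xi$ on $I_k$ is at most $\Xi+2r_k$. Applying the deterministic inequality \eqref{eq:cart} and Lemma~\ref{le:count}(b) on $I_k$ gives
\[
v_k\le C\{K_kL+\Xi+(K_kL)^{2/3}v_k^{1/3}\},
\]
and hence $v_k\le C(K_kL+\Xi)$. The irregular blocks therefore contribute at most $C\Lambda$ to $\|\theta-\tilde\Pi\theta\|^2$.

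Next let $b\in\tilde\Pi$ lie in a regular $I_k$, contained in the piece $A$. Then $d(b,A)\ge s_k$. By the stopping rule, either $b$ is a singleton, or $|b|\le d(b,A)/G$, or $|b|\le d(b,I_k)/G^{1/4}$. The contribution of $b$ is at most $|b|(\osc_b\theta)^2$. Apply Lemma~\ref{le:mono} on each $A$ for blocks of the second kind, and on each $I_k$ for those of the third kind. Together with \eqref{eq:GT}, this gives
\begin{equation}\label{eq:bias}
\|\theta-\tilde\Pi\theta\|^2\le C\Lambda+2T/G+2R/G^{1/4}\le C(\Lambda+R/G^{1/4}).
\end{equation}

\emph{Step 5: conclusion.} By \eqref{eq:cart} and Lemma~\ref{le:count}(b), $R\le C(\Lambda+\Lambda^{2/3}T^{1/3})$. With \eqref{eq:GT} and Young's inequality, it follows that
\[
R\le C(\Lambda+\Lambda^{2/3}G^{1/3}),\qquad G\le C(\Lambda+T).
\]
By \eqref{eq:size} and \eqref{eq:bias}, the right side of \eqref{eq:dec} is at most
\[
C(\Lambda+\Lambda^{2/3}G^{1/12}+\Lambda^{1/2}G^{1/6}+\Lambda^{1/3}G^{1/3}).
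\]
Each middle term is at most $\Lambda^{2/3}G^{1/6}$, the geometric mean of the outer terms. The whole expression is thus at most $C(\Lambda+\Lambda^{1/3}T^{1/3})$. Since $\E\Lambda\le CKL$ and $\E T\le\lambda^2$, part (b) follows.
\end{proof}

\subsection{Reduction to the Oracle}

\begin{lemma}\label{le:red}
Uniformly in the distribution and in $0<\tau\le p_*/2$,
\[
n(\hB-\B^*)=O_p\left(|\hat Q-Q^*|+n\sqrt\tau\,\ell(\tau)+\tau^{-1/2}+\sum_{j=0}^1\int_\tau^{p_j+n^{-1/3}}t^{-3/2}\gamma_j(t)\df t\right).
\]
\end{lemma}

\begin{proof}
Let $\mathcal L(g)=\sum_i\{g(\mu_i^1)+g'(\mu_i^1)(z_i^1-\mu_i^1)\}$. The derivative term is omitted when $\mu^1_i\in\{0,1\}$, in which case $z_i^1=\mu_i^1$ almost surely. Identity \eqref{eq:taylor} can be differentiated under the integral for $0<x_1<1$. Applying $\mathcal L$ to it, as a function of $x_1$ with $c_1=\hat p_1$, gives
\begin{equation}\label{eq:lin}
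n\phi(\hat p_1)-\mathcal L(\phi)=\frac{Q^*}{8\phi(\hat p_1)^3}+\sum_{j=0}^1\int_0^{\hat p_j}w(t)Q_j^*(t)\df t.
\end{equation}

An observation in category $j$ contributes $\frac12(\mu_i^{1-j}/\mu_i^j)^{1/2}$ to $\mathcal L(\phi)$. Let $A_j$ be the average of $\sqrt{f_{1-j}/f_j}$ over that category, and let $r=\{n_1p_0/(n_0p_1)\}^{1/2}$. Then
\[
\frac{\mathcal L(\phi)}{n\phi(\hat p_1)}=\frac{rA_1+r^{-1}A_0}2=\B^*+O_p(1/n),
\]
because $r-1$ and $A_j-\B$ are $O_p(n^{-1/2})$ and $r+r^{-1}-2=O_p(1/n)$.

With probability tending to one uniformly, $|\hat p_j-p_j|\le n^{-1/3}$. On that event and for large $n$, $\phi(\hat p_1)\ge c$, and $|w(t)|\le Ct^{-5/2}$ on $(0,p_j+n^{-1/3})$. Compare \eqref{eq:est} with \eqref{eq:lin}, using \eqref{eq:low} below $\tau$ and \eqref{eq:one} above it. Since $\E M_j(\tau)\le n\ell(\tau)$, Markov's inequality finishes the proof.
\end{proof}

The next lemma is stated for $J\ge2$ categories, with $\B_\Sigma^*$ the sum of the pairwise oracles.

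\begin{lemma}\label{le:clt}
We have $c\V^2\le\sigma_J^2\le C\V^2$, and each pairwise oracle has error $O_p(\lambda/n)$. If $\tau^{-1/2}=o(\lambda)$ and $\ell(\tau)=o(\V^2)$, then $\sqrt n(\B_\Sigma^*-\B_\Sigma)/\sigma_J\to_d\mathrm N(0,1)$.
\end{lemma}

\begin{proof}
Let $S=\sum_l\sqrt{f_l}$, $s^2=\int S^2=J^2-J(J-1)\V^2$ and $c_j=\int S\sqrt{f_j}$. Then $\sigma_J^2=\sum_j(s^2-c_j^2)/(4p_j)$, with $0\le c_j\le s$ and $\sum_jc_j=s^2\in[J,J^2]$. Hence
\[
4\sigma_J^2\ge s^2(J-s)\ge J(J-1)\V^2/2.
\]
The upper bound follows from $\sum_jc_j^2\ge s^4/J$.

For $l\ne j$, put $g_{lj}=1(X=j)\{\sqrt{f_l(Y)/f_j(Y)}-\B_{lj}\}/(2p_j)$. It has mean zero and variance at most $C(1-\B_{lj}^2)\le C\V^2$. The error of the oracle for the pair $\{l,j\}$ is $(p_j/\hat p_j)\bar g_{lj}+(p_l/\hat p_l)\bar g_{jl}=O_p(\lambda/n)$, where the bars denote sample means. With $\psi=\sum_{l\ne j}g_{lj}$, it follows that $\B_\Sigma^*-\B_\Sigma=\bar\psi+O_p(\V/n)$.

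Let $A_{lj}=\{\min(p_lf_l,p_jf_j)<\tau(p_lf_l+p_jf_j)\}$, so that $\int_{A_{lj}}(f_l+f_j)\le C\ell(\tau)$. Then
\[
\E\psi^2=\sigma_J^2-\sum_j\frac1{4p_j}\int_{f_j=0}S^2=\sigma_J^2+O(\ell(\tau))=\sigma_J^2\{1+o(1)\}.
\]
Split each $g_{lj}$ according to whether $Y\in A_{lj}$. This gives $\psi=\psi'+\psi''$ with $|\psi'|\le C\tau^{-1/2}=o(\lambda)$ and $\E(\psi'')^2\le C\ell(\tau)=o(\V^2)$. For fixed $\eps>0$ and large $n$, $|\psi|>\eps\lambda$ implies $|\psi|\le2|\psi''|$. Lindeberg's condition therefore holds.
\end{proof}

\subsection{Proofs of the Normal Limits}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Common support implies $\ell(\tau)\to0$ as $\tau\to0$. Set $A_n=\min\{\sqrt n,1/\ell(n^{-1/2})\}$ and $\tau=A_n/n$. Then $A_n\to\infty$ and $\sqrt{A_n}\,\ell(\tau)\to0$, so $n\sqrt\tau\,\ell(\tau)+\tau^{-1/2}=o(\sqrt n)$. By Lemma~\ref{le:slope}, the integrals in Lemma~\ref{le:red} are at most $C\sqrt n\,A_n^{1/2-\beta}=o(\sqrt n)$. By Lemma~\ref{le:quad}(a),
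\[
\hat Q-Q^*=O_p(n^{1-\beta}+n^{(1-\beta)/2+1/6})=o_p(\sqrt n).
\]
Thus $\hB-\B^*=o_p(n^{-1/2})$, whether or not $\V>0$. When $\V>0$, Lemma~\ref{le:clt} gives the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{le:count}(a), with $a=\sqrt t$, and Jensen's inequality give
\[
\gamma_j(t)\le C\big[K\log(2+nt)+\{K^2t\,\E M_j(t)\}^{1/3}\big].
\]
The first term contributes at most $C\rho$ to the integral in Lemma~\ref{le:red}. For $t<p_j$, Chebyshev's inequality and \eqref{eq:var} give $\E M_j(t)\le\lambda^2/(p_j-t)^2$. For $t\ge p_j$, use $M_j(t)\le n$. The second term thus contributes at most
\[
CK^{2/3}\left\{\lambda^{2/3}\int_\tau^{p_j}t^{-7/6}(p_j-t)^{-2/3}\df t+1\right\}
\le CK^{2/3}(\lambda^{2/3}\tau^{-1/6}+1)\le C(\rho^{1/3}\lambda^{2/3}+\rho).
\]
Also $\tau^{-1/2}\le\rho$, and $KL\le3\rho$ because $L\le\log(2+n\tau)+2\tau^{-1/2}$. Lemmas~\ref{le:quad}(b) and~\ref{le:red} now give \eqref{eq:exp}.

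Under \eqref{eq:cond}, the right side of \eqref{eq:exp} is $o_p(\lambda)$. Both $\tau^{-1/2}$ and $n\sqrt\tau\,\ell(\tau)$ are $o(\lambda)$, and multiplying them shows that $\ell(\tau)=o(\V^2)$. Lemma~\ref{le:clt} gives the limit for $\hB$. Since $\lambda\to\infty$, we have $\hB-\B=o_p(\V^2)$, so $\hat\sigma/\sigma$ and $\hV/\V$ tend to one in probability. The limit for $\hV$ follows from $\hV-\V=(\B-\hB)/(\hV+\V)$, which holds with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:multi}]
Given its size, the subsample with $X\in\{l,j\}$ is an independent sample from the corresponding binary distribution. With probability tending to one its size lies in $[p_*n,n]$. Its category probabilities are at least $p_*$, and $1-\B_{lj}\le C\V^2$. The uniform bound \eqref{eq:exp} therefore shows that $\hB_{lj}$ differs from its oracle by $o_p(\lambda/n)$. At a fixed distribution the same follows from the proof of Theorem~\ref{th:fixed}. The hypotheses of Lemma~\ref{le:clt} hold as in the two preceding proofs, and the lemma gives the limit.

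Moreover, $\hB_{lj}-\B_{lj}=O_p(\lambda/n)=o_p(\V^2)$. The numerators in $\sigma_J^2$ are nonnegative and are polynomials in the $\B_{lj}$. Since $\sigma_J^2\ge c\V^2$ and $\hat p_j/p_j\to_p1$, it follows that $\hat\sigma_J^2/\sigma_J^2\to_p1$.
\end{proof}

\subsection{Sharpness and Behavior near Independence}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
On $\mathcal P_K$ take $p_*=\tau_0$ and $\tau=\tau_0/2$. Then $\ell(\tau)=0$ and $\rho\le CKL$. If $\sqrt n\,\nu_n/(KL)\to\infty$, Theorem~\ref{th:main} applies to every sequence in $\mathcal P_K$ with $\V\ge\nu_n$, which gives \eqref{eq:unif}.

The converse uses bumps at random locations, as in the testing lower bounds of \citet{DS}. Pass to a subsequence on which $\sqrt n\,\nu_n\le C_0KL$. Under $P_\circ$, let $Y$ be uniform on $(0,1)$, with $\eta_1=1/2-\delta$ on $(0,1/2)$ and $\eta_1=1/2+\delta$ on $[1/2,1)$. Its coefficient is $\B_\circ=\sqrt{1-4\delta^2}$. Choose $\delta\ge0$ so that $\V=\nu_n$; then $\delta\to0$.

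Let $k=\lfloor K/2\rfloor$, $h=L/n$ and $M=\lfloor1/(2kh)\rfloor$. In $[1/2,1)$ place $k$ groups of $M$ cells, all disjoint intervals of length $h$. For $\omega\in\{1,\dots,M\}^k$, obtain $P_\omega$ by adding $1/4$ to $\eta_1$ on cell $\omega_i$ of group $i$, for each $i$. The new function has at most $2k$ monotone pieces, so $P_\omega\in\mathcal P_K$ for large $n$.

All the $P_\omega$ have the same coefficient $\B'$. The bumps reduce $\E\phi(\eta_1(U))$ by $kh\{\phi(1/2+\delta)-\phi(3/4+\delta)\}\ge ckh$, while $\phi(p_1)$ changes by $O(k^2h^2)$. Hence
\begin{equation}\label{eq:gap}
\B_\circ-\B'\ge cKL/n.
\end{equation}
In particular, $\V\ge\nu_n$ under every $P_\omega$.

If $\omega$ and $\omega'$ agree in $q$ coordinates, then
\[
\E_\circ\left(\frac{\mathrm dP_\omega}{\mathrm dP_\circ}\frac{\mathrm dP_{\omega'}}{\mathrm dP_\circ}\right)=1+\frac{qh}{16(1/4-\delta^2)}\le e^{qh/3}.
\]
Let $\bar P$ be the average of the product measures $P_\omega^n$. For independent uniform $\omega$ and $\omega'$, the number $q$ is binomial with parameters $k$ and $1/M$. Therefore
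\[
1+\chi^2(\bar P,P_\circ^n)\le(1+n^{1/3}/M)^k\to1,
\]
and the total variation distance between $\bar P$ and $P_\circ^n$ tends to zero.

Suppose \eqref{eq:unif} holds. Taking $x=0$ shows that $\{\tilde\B_n\le\B'\}$ has probability tending to $1/2$ under $\bar P$, and hence under $P_\circ^n$. But $\sigma^2\le2\nu_n^2$ under $P_\circ$. So \eqref{eq:unif} and \eqref{eq:gap} bound the latter probability by $\Phi(-c/C_0)+o(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:null}]
(a) Under independence $\B^*=1$, $\lambda=0$, $\gamma=4$, $\gamma_j(t)=1$ and $\ell(p_*/2)=0$. Apply Lemmas~\ref{le:quad}(a) and~\ref{le:red}.

(b) Take $\tau=\min(p_*/2,KL/\lambda^2)$. By \eqref{eq:var}, $n\ell(\tau)\le C\lambda^2$, and also $\rho\le C(KL+\lambda\sqrt{KL})$. Then \eqref{eq:exp} and Lemma~\ref{le:clt} give
\[
n(\hB-\B)=O_p(KL+\lambda\sqrt{KL}).
\]
Use $|\hV-\V|\le|\hB-\B|^{1/2}$ when $\lambda^2\le KL$, and $|\hV-\V|\le|\hB-\B|/\V$ otherwise. For the lower bound, take $\delta=0$ in the preceding proof. Then $\V=0$ under $P_\circ$ and $\V\ge c\sqrt{KL/n}$ under every $P_\omega$. A faster estimator would distinguish $P_\circ^n$ from $\bar P$, which is impossible.

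(c) It suffices to consider sequences in $\mathcal P_K$ along which $\lambda/(KL)$ either diverges or stays bounded. In the first case Theorem~\ref{th:main} applies. In the second, \eqref{eq:exp} with $\tau=\tau_0/2$ and Lemma~\ref{le:clt} give $n(\hB-\B)=O_p(KL)=o_p(a_n)$, so the coverage tends to one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:imp}]
The argument is in the spirit of the slow-rate results of \citet{AK}. Let $f$ be the density proportional to $(1+y^2)^{-5/8}$. Fix a nonzero smooth function $\zeta$ with compact support in $(0,1)$, $|\zeta|\le1/4$ and $\int\zeta=0$. For $\xi_r\in\{0,1\}$ with $\xi_0=1$, and signs $\omega_k$, set $f_1=f+g$ and $f_0=f-g$, where
\[
g(y)=\sum_{r\ge0}\xi_r\sum_{2^r\le k<2^{r+1}}\omega_kf(k)\zeta(y-k).
\]
Then $|g|\le f/2$ and $|f_j''|\le Cf$, so the densities have the stated properties. The marginal density of $Y$ is always $f$. Also
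\[
\B=\int\sqrt{f^2-g^2}=1-\sum_r\xi_r\beta_r,
\]
where $\beta_r\ge c2^{-r/4}$ does not depend on $\xi$ or $\omega$.

Draw the $\xi_r$, $r\ge1$, and the $\omega_k$ independently and uniformly, and take $n_r=\lceil2^{2r/3}\rceil$ observations. The probability that two of them share a cell $[k,k+1)$ with $2^r\le k<2^{r+1}$ is at most $Cn_r^22^{-3r/2}\to0$. Condition on values of the $Y_i$ with no such coincidence, and on all parameters outside group $r$. After averaging over the signs in group $r$, the labels have the same distribution for $\xi_r=0$ as for $\xi_r=1$. Hence $|\tilde\B_{n_r}-\B|\ge\beta_r/2$ has average probability at least $1/2-o(1)$. By the reverse Fatou lemma, for some $(\xi,\omega)$ the upper limit of this probability is at least $1/2$. Finally, $\beta_r\ge cn_r^{-3/8}$.
\end{proof}

\subsection{Verification of the Examples}\label{sec:exproof}

Here the constants may depend on the example. Let $H_t(x)=\min\{e^x/(t+te^x),1\}$, so that $\min(\eta_j/t,1)=H_t(\log(\eta_j/\eta_{1-j}))$. The function $H_t$ is nondecreasing and 1-Lipschitz, with values in $[0,1]$.

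\emph{Example 1.} Write $\log(\eta_j/\eta_{1-j})=g+h$, where $g$ has $K$ monotone pieces and $h$ has bounded variation, with $|h|\le a$. For $|s|\le a$, we have $H_t'(x+s)\le e^{2a}H_t'(x-a)$ almost everywhere. Thus an increment of $H_t(g+h)$ is bounded in absolute value by
\[
|h(v)-h(u)|+e^{2a}|H_t(g(v)-a)-H_t(g(u)-a)|.
\]
The total variation of $H_t(g+h)$ is therefore bounded uniformly in $t$. Its increment over $[u,v]$ is dominated by $\pi_t([u,v])$ for a measure $\pi_t$ of uniformly bounded mass. Take $D_{j,t}$ to be the uncentered maximal function of $\pi_t$. The Hardy--Littlewood inequality gives $\Pr(D_{j,t}(U)>x)\le C/x$, so any $\kappa\in(1/2,1)$ works.

\emph{Example 2.} Nonnegativity and Taylor's formula give $(f_j')^2\le2\|f_j''\|_\infty f_j$, so $\sqrt{f_j}$ is Lipschitz. Let $r=c\min\{f_0(y),f_1(y)\}^{1/2}$ with $c$ small. For $|y'-y|\le r$, we have $f_j(y')\ge f_j(y)/4$ and $|\log f_j(y')-\log f_j(y)|\le C|y'-y|/r$. For arbitrary $y'$, the increment in Assumption~\ref{as:slope} is then at most $C\min(1,|y'-y|/r)$, while $|F(y')-F(y)|\ge f(y)\min(r,|y'-y|)/4$. One may take $D_{j,t}(F(y))=C/\{rf(y)\}$, whose $\kappa$th moment is a multiple of the stated integral.

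\emph{Example 3.} Here $K=2$, and $\V$ is of order $\delta=|s_n-1|$ because $\B^2=2s_n/(1+s_n^2)$. Since $|\log(f_1/f_0)(y)|\le C\delta\{1+(y-1)^2\}$, normal tail bounds give $\ell(\tau)\le C\tau^{c/\delta}$ for all $\tau$ below a small constant $\tau_1$. Take $\tau=\tau_1$ if $\delta\le n^{-1/4}$, and $\tau=n^{-1/4}$ otherwise. In both cases $n\ell(\tau)\to0$ and $\rho=o(\sqrt n\,\delta)$.

\begin{thebibliography}{99}

\bibitem[Antos and Kontoyiannis(2001)]{AK}
Antos, A. and Kontoyiannis, I. (2001). Convergence properties of functional estimates for discrete distributions. \emph{Random Structures \& Algorithms}, 19:163--193.

\bibitem[Berrett and Samworth(2023)]{BS}
Berrett, T. B. and Samworth, R. J. (2023). Efficient functional estimation and the super-oracle phenomenon. \emph{Annals of Statistics}, 51:668--690.

\bibitem[Birg\'e(1987)]{Bir}
Birg\'e, L. (1987). On the risk of histograms for estimating decreasing densities. \emph{Annals of Statistics}, 15:1013--1022.

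\bibitem[Birman and Solomjak(1967)]{BSo}
Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mathematics of the USSR-Sbornik}, 2:295--317.

\bibitem[Dette and Han(2026)]{DH}
Dette, H. and Han, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.

\bibitem[Donoho(1997)]{Don}
Donoho, D. L. (1997). CART and best-ortho-basis: a connection. \emph{Annals of Statistics}, 25:1870--1911.

\bibitem[D\"umbgen and Spokoiny(2001)]{DS}
D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics}, 29:124--152.

\bibitem[Holzmann and Meister(2026)]{HM}
Holzmann, H. and Meister, A. (2026). Local polynomial density ratio estimation. arXiv:2609.38412.

\bibitem[Hudson(2023)]{Hud}
Hudson, A. (2023). Nonparametric inference on non-negative dissimilarity measures at the boundary of the parameter space. arXiv:2306.07492.

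\bibitem[Kandasamy et~al.(2015)]{Kan}
Kandasamy, K., Krishnamurthy, A., P\'oczos, B., Wasserman, L., and Robins, J. M. (2015). Nonparametric von Mises estimators for entropies, divergences and mutual informations. \emph{Advances in Neural Information Processing Systems}, 28.

\bibitem[Kim et~al.(2026)]{KMJ}
Kim, Y., Moon, H., and Jung, S. (2026). An association measure for mixed-type variables. arXiv:2607.26508.

\bibitem[Krishnamurthy et~al.(2014)]{KKPW}
Krishnamurthy, A., Kandasamy, K., P\'oczos, B., and Wasserman, L. (2014). Nonparametric estimation of R\'enyi divergence and friends. arXiv:1402.2966.

\bibitem[Laurent and Massart(2000)]{LM}
Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28:1302--1338.

\bibitem[Moon and Hero(2014)]{MH}
Moon, K. R. and Hero, A. O. (2014). Multivariate $f$-divergence estimation with confidence. \emph{Advances in Neural Information Processing Systems}, 27.

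\bibitem[Newey and Robins(2018)]{NR}
Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

\bibitem[Stein and de~Frutos(2026)]{SF}
Stein, V. and de Frutos, J. M. (2026). Approximating $f$-divergences with rank statistics. arXiv:2601.22784.

\bibitem[Verdinelli and Wasserman(2024)]{VW}
Verdinelli, I. and Wasserman, L. (2024). Decorrelated variable importance. \emph{Journal of Machine Learning Research}, 25.

\bibitem[Yang and Jones(2026)]{YJ}
Yang, L. and Jones, G. L. (2026). A new measure of dependence between continuous and multinomial random variables. arXiv:2607.27381.

\end{thebibliography}
\end{document}
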